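\documentclass[reqno,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\Om}{\Omega}
\newcommand{\Bv}{\mathbf{v}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\Bn}{{\boldsymbol{\nu}}}
\numberwithin{equation}{section}

\begin{document}

\title{Polynomial-Time Bayesian Inversion for Acoustic Obstacle Scattering with Phaseless Far-Field Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we study the computational complexity of the Bayesian recovery of a planar sound-soft obstacle from phaseless far-field measurements. The problem is exponentially ill-posed, and lies outside the existing polynomial-time guarantees for nonlinear inverse problems. For star-shaped obstacles with infinitely many Fourier parameters of any algebraic decay rate $s>2$, we prove that the posterior distribution can nevertheless be sampled in time polynomial in $N$, where $N$ bounds the number of observation directions and the reciprocal noise level. The total variation error, averaged over the data, is below any prescribed power of $1/\log N$. Consequently the Bayes risk is attained, up to a factor $1+o(1)$, in polynomial time. For exponentially decaying parameters, the error is below any prescribed power of $1/N$, uniformly in the data. The sampler needs no initial guess and accesses the forward maps only through a surrogate. The analysis uses neither uniqueness nor stability for the inverse problem. It rests on a quantitative rank theorem for the far-field coefficients of a typical obstacle.\\
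\textbf{Key words}: inverse obstacle scattering, phaseless data, Bayesian inversion, polynomial-time sampling, shape holomorphy, surrogate
\end{abstract}

\section{Introduction}

Inverse obstacle scattering seeks the position and shape of an object from the waves that it scatters. Often only the modulus of the far field is recorded. The reconstruction is then nonlinear and, already for phased data, exponentially unstable \cite{DiCristoRondi}, so that it should come with a quantification of its uncertainty. The Bayesian approach provides one, if the posterior distribution can be sampled at an acceptable cost.

The cost has two factors: the price of one evaluation of the forward maps, and the number of evaluations. The first is well understood. Fan, Hong and Jin \cite{FanHongJin} considered a star-shaped obstacle next to a reference ball, illuminated by a plane wave, a point source and their superposition. They derived algebraic expression rates for neural network surrogates from shape holomorphy, bounded the resulting error in the posterior, and observed a large speedup of a Metropolis--Hastings algorithm. See also \cite{DolzHenriquez,HarbrechtSchwab} for shape holomorphy and expression rates, and \cite{GarciaHawkinsGanesh} for a related numerical method. These works leave the second factor open. As the noise decreases, the posterior concentrates near a curved set of growing codimension, which may have many components, and no surrogate by itself locates or explores that set.

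In this work we bound the total cost, for the two-dimensional model of \cite{FanHongJin} with a homogeneous background. Let $N$ bound the number of observation directions and the reciprocal noise level. The contributions are as follows. First, we prove that the posterior of the infinitely many shape parameters can be sampled in total variation with $N^{O(1)}$ operations and surrogate calls, from a cold start. This holds on average over the data for every algebraic decay rate admitted in \cite{FanHongJin} (Theorem \ref{thm:main}), and for all data when the decay is exponential (Theorem \ref{thm:analytic}). Second, we prove a structural property of the forward maps (Theorem \ref{thm:rank}). Two complex far-field patterns consist of four real functions, whereas the obstacle is described by one. Yet at a typical obstacle their first $n$ real Fourier coefficients have a Jacobian of rank at least $n-16$ and, after a natural normalization, a minor of that order of size $n^{-O(n)}$. Only $n\asymp\log N/\log\log N$ coefficients are visible in the data, so that $n^{O(n)}$ is polynomial in $N$. Thus the severe smoothing that makes the problem unstable also makes it tractable.

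Polynomial-time posterior computation for nonlinear inverse problems was initiated by Nickl and Wang \cite{NicklWang} for the Schr\"odinger equation, and developed in \cite{BohrNickl,Altmeyer,CastreNickl}. The general theory of Bohr and Nickl \cite{BohrNickl} requires a H\"older stability estimate, a lower bound on the linearized forward map that is polynomial in the dimension, and a warm start. Wang \cite{Wang} recently constructed such starts for Darcy flow, while cold-start Markov chains can be exponentially slow in general \cite{Bandeira}. Far-field maps violate these hypotheses, since the singular values of their linearizations decay faster than any power. The dimension-free spectral gaps of \cite{Hairer} are not polynomial in the noise level. Importance sampling from the prior, whose cost is governed by relative entropy \cite{ChatterjeeDiaconis}, gives here the quasi-polynomial bound $\exp(C\log^2N/\log\log N)$. To the best of our knowledge, no polynomial bound has been published for an exponentially ill-posed nonlinear inverse problem with infinitely many unknowns.

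Several tools are borrowed. Treating a few parameters exactly and drawing the others from the prior is the idea of likelihood-informed reduction \cite{Cui}. We combine proposals by the balance heuristic \cite{VeachGuibas}, and reduce sampling to integration as in \cite{JVV}. The integrals are computed by moment recurrences in the spirit of the holonomic gradient method \cite{Nakayama} and Griffiths--Dwork reduction \cite{BostanLairezSalvy}. The rank theorem uses the second domain derivative \cite{HettlichRundell}, the symbol expansion of the Dirichlet-to-Neumann map \cite{LeeUhlmann}, and a small-value estimate of the type in \cite{NSV}.

The paper is organized as follows. Section \ref{sec:prelim} describes the model and states the main results. Section \ref{sec:rank} proves the rank theorem, and Section \ref{sec:sampling} constructs the sampler. Two auxiliary lemmas are proved in the appendices. Throughout, $\mathbb{R}^2$ is identified with $\mathbb{C}$, and $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$. The constants $C,c>0$ may vary from line to line. They may depend on the scattering configuration, the prior and the accuracy exponent $\gamma$, but not on $N$, the data or the individual obstacle.

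\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Obstacle scattering with a reference ball}

Fix a wave number $k>0$, a reference ball $B=\{|x|<r_B\}$, a direction $\mathbf{d}\in\mathbb{S}^1$ and a point $z\notin\overline B$. The incident fields are
\[
u_1^{\rm i}(x)=e^{\rmi k\mathbf{d}\cdot x}\quad\mbox{and}\quad u_2^{\rm i}(x)=-\tfrac{\rmi}{4}H_0^{(1)}(k|x-z|).
\]
For an obstacle $\Om$, the scattered field $u_j^{\rm s}$ is the radiating solution of $(\Delta+k^2)u_j^{\rm s}=0$ outside $\overline{\Om\cup B}$ for which $u_j=u_j^{\rm i}+u_j^{\rm s}$ vanishes on $\p\Om\cup\p B$. Let $F_j$ be the far-field pattern of $u_j^{\rm s}$, $j=1,2$, and let $F_3=F_1+F_2$. The measured quantities are $|F_1|$, $|F_2|$ and $|F_3|$. The uniqueness theorem of Zhang and Guo \cite{ZhangGuo} requires a continuum of point sources, and so does not cover these data.

\subsection{Admissible shape parameters and the posterior distribution}

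Let $(X_m)_{m\in\mathbb{Z}}$ be the real orthonormal Fourier basis of $L^2(\mathbb{T})$, with $X_m$ of frequency $|m|$. For $\xi=(\xi_{\rm c},(\xi_m)_{m\in\mathbb{Z}})$ in $\Xi=[-1,1]^2\times[-1,1]^{\mathbb{Z}}$, set
\[
a=a_*+w\xi_{\rm c},\quad \rho=\rho_*+\sum_{m\in\mathbb{Z}}w_m\xi_mX_m,\quad \Om(\xi)=\{a+re^{\rmi\theta}:0\le r<e^{\rho(\theta)}\},
\]
where $a_*\in\mathbb{R}^2$, $\rho_*\in\mathbb{R}$ and $w,w_m\ge0$ are fixed. We regard $p(\xi)=(a,\rho)$ as an element of $\mathcal{X}=\mathbb{C}^2\times W^{1,\infty}(\mathbb{T};\mathbb{C})$, and write functions of the obstacle interchangeably in terms of $p$ or $\xi$. The following assumption is in force throughout.

\begin{ass}\label{ass:upper}
For some $s>2$, $w_m\le C(1+|m|)^{-s}$. For every $\xi\in\Xi$, the set $\overline{\Om(\xi)}$ is disjoint from $\overline B\cup\{z\}$.
\end{ass}

The decay condition is that of \cite{FanHongJin}. It implies that $p(\Xi)$ is compact in $\mathcal{X}$, and that the boundaries are uniformly $C^{1,\alpha}$ for some $\alpha>0$. The prior $\mu$ is the uniform product measure on $\Xi$. Given arbitrary directions $\hat x_1,\dots,\hat x_Q\in\mathbb{S}^1$, the data are
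\begin{equation}\label{eq:data}
Y_{jl}=|F_j(\xi)(\hat x_l)|+\sigma\varepsilon_{jl},\quad j=1,2,3,\quad l=1,\dots,Q,
\end{equation}
with independent standard Gaussian $\varepsilon_{jl}$. The size of the problem is an integer $N$ with $Q\le N$ and $N^{-1}\le\sigma\le1$. Let $\ell(Y|\xi)$ be the density of $Y$ given $\xi$. The posterior distribution is
\[
\pi(\mathrm{d}\xi|Y)=\frac{\ell(Y|\xi)}{Z(Y)}\mu(\mathrm{d}\xi),\quad\mbox{with } Z(Y)=\int_\Xi\ell(Y|\xi)\dd\mu(\xi).
\]
The symbols $\mathbb{P}$ and $\mathbb{E}$ refer to $\xi\sim\mu$ and $Y$ given by \eqref{eq:data}.

\subsection{Main results}

A surrogate of accuracy $\delta$ is a deterministic routine that returns $F_j(\xi)(\hat x)$ up to an error $\delta$, uniformly in $\xi$ and $\hat x$. One may use a numerical solver, or the ReLU networks of size $\delta^{-C}$ from \cite[Section 3.4]{FanHongJin}.

\begin{definition}
A polynomial-time sampler is a randomized algorithm that, given $N$, $\sigma$, $(\hat x_l)$ and $Y$, uses at most $N^C$ bit operations and calls to a surrogate of accuracy $N^{-C}$. It returns finitely many binary digits of a point of $\Xi$, all remaining digits being understood as independent fair bits. The law of this point is denoted by $\widehat\pi(\cdot|Y)$.
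\end{definition}

The algorithm may contain finitely many constants that depend on the configuration and the prior. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that $w_m\ge c(1+|m|)^{-s'}$ for some $s'<\infty$. Then for every $\gamma>0$ there is a polynomial-time sampler such that, for all large $N$,
\[
\mathbb{E}\,\|\widehat\pi(\cdot|Y)-\pi(\cdot|Y)\|_{\rm TV}\le(\log N)^{-\gamma}.
\]
\end{theorem}

This tolerance is negligible relative to the statistical error, as the next result shows. Let $r_N=\inf_{\widehat p}\mathbb{E}\|\widehat p(Y)-p(\xi)\|^2$ be the Bayes risk in the norm of $\mathbb{R}^2\times L^2(\mathbb{T})$, the infimum being over all measurable estimators.

\begin{corollary}\label{cor:risk}
Under the hypothesis of Theorem \ref{thm:main}, for large $N$ we have $r_N\ge(\log N)^{-C}$, and some polynomial-time randomized estimator has risk at most $(1+1/\log N)r_N$.
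\end{corollary}

For analytic obstacles no averaging over the data is needed.

\begin{theorem}\label{thm:analytic}
Suppose that $w_m\le Ce^{-c|m|}$. Then for every $\gamma>0$ there is a polynomial-time sampler such that $\|\widehat\pi(\cdot|Y)-\pi(\cdot|Y)\|_{\rm TV}\le N^{-\gamma}$ for all large $N$ and all $Y\in[-N,N]^{3Q}$.
\end{theorem}

\section{Nondegeneracy of the forward maps}\label{sec:rank}

In this section $L$ is a large integer, and all constants are independent of $L$. The argument has three steps.
\begin{itemize}
\item[Step 1.] We normalize the far-field coefficients of order at most $L$ relative to the obstacle. They are then holomorphic and polynomially bounded under deformations of size $c/L$ (Lemma \ref{lem:holo}).
\item[Step 2.] Near every obstacle we construct an oscillatory perturbation at which all but $16$ singular values of the normalized Jacobian are at least $L^{-C}$ (Proposition \ref{prop:test}).
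\item[Step 3.] We use holomorphy to pass from this special obstacle to a typical one (Theorem \ref{thm:rank}).
\end{itemize}

\subsection{Reformulation of the forward maps}

The functions
\[
\psi_m(x)=\Big(J_m(k|x|)-\frac{J_m(kr_B)}{H_m^{(1)}(kr_B)}H^{(1)}_m(k|x|)\Big)e^{\rmi m\arg x},\quad m\in\mathbb{Z},
\]
solve the Helmholtz equation outside $B$ and vanish on $\p B$. Since $|H_m^{(1)}|$ is decreasing, $|\psi_m|\le C^{|m|+1}/|m|!$ on bounded subsets of $\mathbb{R}^2\setminus B$. Let $G_B$ be the radiating Dirichlet Green function of the exterior of $B$, $F_j^B$ the far-field pattern in the absence of $\Om$, and $\nu$ the outward normal to $\Om$. Green's formula with $G_B$ and the Jacobi--Anger expansion give, for $j=1,2$,
\begin{equation}\label{eq:expansion}
F_j(e^{\rmi\vartheta})=F_j^B(e^{\rmi\vartheta})-\frac{e^{\rmi\pi/4}}{\sqrt{8\pi k}}\sum_{m\in\mathbb{Z}}(-\rmi)^mA_{jm}e^{-\rmi m\vartheta},\quad A_{jm}=\int_{\p\Om}\psi_m\p_\nu u_j\dd s.
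\end{equation}
Let $V_L$ be the complex span of $\{\psi_m:|m|\le L\}$. We regard $\mathcal{V}=V_L\times V_L$ as a real space of dimension $n=4(2L+1)$. For $\Bv=(v_1,v_2)\in\mathcal{V}$, define
\[
A_\Bv(\xi)=\Re\sum_{j=1}^2\int_{\p\Om(\xi)}v_j\p_\nu u_j\dd s\quad\mbox{and}\quad\|\Bv\|_\xi^2=\sum_{j=1}^2\|v_j\|^2_{L^2(\Om(\xi))}.
\]

\begin{lemma}\label{lem:growth}
Fix $R,\lambda>0$. Let $\Om=\Om(\xi)$, and let $v\in V_L$ satisfy $\|v\|_{L^2(\Om)}=1$. Then
\begin{itemize}
\item[\rm(i)] $|v(x)|\le C^L$ for $r_B\le|x|\le R$;
\item[\rm(ii)] $|v(x)|\le CL^2$ for $\operatorname{dist}(x,\Om)\le\lambda/L$.
\end{itemize}
In particular, $\|\cdot\|_{\xi'}\le L^C\|\cdot\|_\xi$ whenever $\|p(\xi)-p(\xi')\|_\infty\le\lambda/L$.
\end{lemma}
\begin{proof}
The obstacle contains a disc of fixed radius. By interior estimates, $v$ and $\p_rv$ are bounded on an arc of fixed length of some circle $|x|=r_1$. They are trigonometric polynomials of degree $L$ on that circle, so the Remez inequality bounds their Fourier coefficients by $C^L$. Each coefficient $v_m(r)$ solves Bessel's equation, and Gronwall's inequality for $(v_m,v_m'/L)$ gives (i).

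For (ii), let $\Om^t$ be the dilation of $\Om$ by the factor $t$ about its center $a$. Fix $t_0>1$ such that $\Om^{t_0}$ stays uniformly away from $B$. The Vekua transforms \cite{Moiola} are mutually inverse maps between Helmholtz solutions and harmonic functions on a star-shaped domain. Each is the identity plus an integral along the segment $[a,x]$ with a bounded kernel. Hence there is a harmonic function $h$ on $\Om^{t_0}$ with $\sup_{\Om^t}|h|\asymp\sup_{\Om^t}|v|$ for all $t\le t_0$.

Interior estimates give $|v|\le CL$ on $\Om^{1-1/L}$, and then $|\nabla h|\le CL^2$ on $\Om'=\Om^{1-2/L}$. By (i), $|\nabla h|\le C^L$ on $\Om''=\Om^{(1+t_0)/2}$. Let $G$ be the harmonic Green function of the exterior of $\Om'$ with pole at infinity. By the Kellogg--Warschawski theorem \cite[Chapter 3]{Pommerenke}, $G\asymp\operatorname{dist}(\cdot,\Om')$ in $\Om''\setminus\Om'$. The functions $\log|\p h|$ and $\log|\bar\p h|$ are subharmonic, so they are at most $\log(CL^2)+CLG$ there. Thus $|\nabla h|\le CL^2$ on $\Om^{1+C/L}$. Integration along rays gives (ii).
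\end{proof}

\begin{lemma}\label{lem:holo}
There is $c>0$ such that the following hold for all $\xi\in\Xi$ and $\Bv\in\mathcal{V}$.
\begin{itemize}
\item[\rm(i)] $A_{jm}$ and $A_\Bv$ extend holomorphically to the $c$-neighborhood of $p(\Xi)$ in $\mathcal{X}$, with $|A_{jm}|\le C^{|m|+1}/|m|!$ and $|A_\Bv|\le C^L\|\Bv\|_\xi$.
\item[\rm(ii)] $|A_\Bv(p)|\le L^C\|\Bv\|_\xi$ for $\|p-p(\xi)\|_{\mathcal{X}}<c/L$.
\end{itemize}
\end{lemma}
\begin{proof}
We use a domain transformation as in \cite[Section 3]{FanHongJin}. Let $p_0=(a_0,\rho_0)=p(\xi)$ and
\[
T_p(x)=x+\chi(x)\big(a-a_0+(e^{\rho(\theta)-\rho_0(\theta)}-1)(x-a_0)\big),\quad\theta=\arg(x-a_0).
\]
Here $\chi$ is a cutoff equal to $1$ near $\p\Om(\xi)$ and supported away from $a_0$, $\overline B$ and $z$. For complex $p$, $T_p$ takes values in $\mathbb{C}^2$. Pull back by $T_p$ the weak formulation with a Dirichlet-to-Neumann condition on a large circle. Its coefficients are holomorphic in $p$ with values in $L^\infty$, and it is invertible at $p_0$ by Rellich's lemma and the Fredholm alternative. By a Neumann series, $u_j\circ T_p$ is holomorphic and bounded in $H^1$ near $\p\Om(\xi)$, for $p$ in a ball about $p_0$. By compactness, the radius, the bound and the a priori estimate for the exterior problem are uniform in $\xi$.

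Let $v$ be a Helmholtz solution bounded by $1$ within a small distance $r$ of $\Om(\xi)$. Around each point within distance $r/2$, it extends holomorphically to a ball of radius $cr$ in $\mathbb{C}^2$, with $|v|+r|\nabla v|\le C$. For real $p$,
\[
\int_{\p\Om}v\p_\nu u_j\dd s=-\int_{\mathbb{R}^2\setminus\Om}\big(\nabla u_j\cdot\nabla(\widetilde\chi v)-k^2u_j\widetilde\chi v\big)\dd x,
\]
where $\widetilde\chi\circ T_p$ is a fixed cutoff to the $r/2$-neighborhood of $\p\Om(\xi)$. After pulling back, the right-hand side is holomorphic and at most $C/r$ for $\|p-p_0\|_{\mathcal{X}}<cr$. The real part of a holomorphic function $f$ of real $p$ extends as $(f(p)+\overline{f(\bar p)})/2$. Now apply Lemma \ref{lem:growth}, with $r$ fixed for (i) and $r=1/L$ for (ii). The local extensions agree on overlaps, since they agree for real $p$.
\end{proof}

\subsection{Oscillatory domain perturbations}

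In the rest of Section \ref{sec:rank} we assume $w_m\ge c(1+|m|)^{-s'}$. Fix an integer $\kappa\ge1$, on which constants may depend, and let $K=L^\kappa$. Let $\xi^0$ be obtained from $\xi$ by setting $\xi_m=0$ for $|m|>K$, and write $p^0=p(\xi^0)$ and $\Om_0=\Om(\xi^0)$. We write $f\prec g$ if $|f|\le L^Cg$. A function is called \emph{tame} if each of its $C^j$ norms is $\prec1$, with an exponent that may depend on $j$.

Let $\Psi(\zeta)$, $\zeta=\tau+\rmi y$, map the half cylinder $\{\tau\in\mathbb{T},\,y>0\}$ conformally onto the exterior of $\Om_0$. We work in a strip $0\le y\le y_0$ whose image stays away from $\overline B\cup\{z\}$. By the Kellogg--Warschawski theorem, $y_0$ can be fixed uniformly and $|\Psi'|\asymp1$ in the strip. The Helmholtz equation becomes
\begin{equation}\label{eq:strip}
(\Delta+V)u=0,\quad\mbox{with } V=k^2|\Psi'|^2\asymp1.
\end{equation}
For $\|\Bv\|_{\xi^0}=1$, let $\widetilde v_j$ be the total field generated by $v_j$. That is, $\widetilde v_j-v_j$ is radiating and $\widetilde v_j=0$ on $\p\Om_0\cup\p B$. Put
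\[
g_j=\p_y(u_j\circ\Psi)|_{y=0},\quad\phi_j=\p_y(\widetilde v_j\circ\Psi)|_{y=0},\quad g_{j+2}=\overline{g_j},\quad\phi_{j+2}=\overline{\phi_j},\quad j=1,2.
\]
After dilation by $K$, the curve $\p\Om_0$ is uniformly smooth. Schauder estimates at that scale and Lemma \ref{lem:growth}(ii) show that $\Psi$, $V$, the change of variables between $\tau$ and $\theta$, and all boundary derivatives of $u_j$ and $\widetilde v_j$ are tame.

\begin{lemma}\label{lem:jets}
There is an integer $j_0$, independent of $\xi$ and $L$, such that for every $\tau$ the matrix $(g_i^{(l)}(\tau))_{0\le l\le j_0,\,1\le i\le4}$ has a left inverse of norm $\prec1$.
\end{lemma}
\begin{proof}
The fields $u_1,u_2,\overline{u_1},\overline{u_2}$ are linearly independent on every exterior disc. Indeed, a relation extends by analyticity. The coefficients of $u_1$ and $\overline{u_1}$ vanish because plane waves do not decay. A nonzero multiple of $u_2$ is not both outgoing and incoming, by Rellich's lemma and its singularity at $z$.

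Let $u$ be a combination of these fields with a unit coefficient vector, written in the strip and extended oddly in $y$. It solves \eqref{eq:strip} for $|y|<y_0$, with $V$ extended evenly, and $|u|\le C$. By independence and the compactness of $\Xi$, $\sup_{|y|<y_0/2}|u|\ge c$. For solutions with these bounds and a bounded potential, the order of vanishing is uniformly bounded \cite{GarofaloLin,Kukavica}: there is $j_0$ such that $\sup_{|\zeta-\tau|<\delta}|u|\ge c\delta^{j_0}$ for all $\tau\in\mathbb{T}$ and $\delta<y_0/2$.

Let $g=\p_yu|_{y=0}$ and $\eta=\max_{l\le j_0}|g^{(l)}(\tau)|$. By \eqref{eq:strip} and $u|_{y=0}=0$, all one-sided derivatives of $u$ at $\tau$ of order at most $j_0+1$ are $\prec\eta$. Taylor's formula gives $\delta^{j_0}\prec\eta+\delta^{j_0+2}$. Taking for $\delta$ a sufficiently negative power of $L$ yields $\eta\ge L^{-C}$.
\end{proof}

Define $\Lambda f=\p_yu|_{y=0}$, where $u$ is the radiating solution equal to $f$ on $\p\Om_0$ and to $0$ on $\p B$. Let $\overline\Lambda f=\overline{\Lambda\bar f}$. The next lemma is proved in Appendix \ref{app:dtn}.

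\begin{lemma}\label{lem:dtn}
There are differential operators $\mathcal{P}_j$, $j\ge-1$, on $\mathbb{T}$ with tame coefficients such that for fixed $P$, tame $f$ and all integers $m\ge1$,
\[
\Big\|\Lambda(e^{\rmi m\tau}f)-e^{\rmi m\tau}\sum_{j=-1}^Pm^{-j}\mathcal{P}_jf\Big\|_{L^2(\mathbb{T})}\prec m^{-P-1}.
\]
The same holds for $\overline\Lambda$, with the same operators. For $j\ge1$, $\mathcal{P}_j$ has order $j-1$ and leading coefficient $\rmi^{j-1}V/2$.
\end{lemma}

For a function $f(\tau)$, let $h[f]=f|\Psi'|/((x-a)\cdot\nu)$, regarded as a function of $\theta$. This is the variation of $\rho$ whose normal velocity is $f|\Psi'|$.

\begin{lemma}\label{lem:hessian}
Let $\Lambda_1=\Lambda_2=\Lambda$ and $\Lambda_3=\Lambda_4=\overline\Lambda$. There is a tame function $b$ such that the derivatives of $A_\Bv$ with respect to $\rho$ satisfy, for smooth complex $f_1$ and $f_2$,
\begin{align}
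A_\Bv'(p^0)h[f_2]&=\frac12\sum_{i=1}^4\int_{\mathbb{T}}f_2g_i\phi_i\dd\tau,\label{eq:first}\\
A_\Bv''(p^0)(h[f_1],h[f_2])&=\int_{\mathbb{T}}f_2\Big(bf_1-\frac12\sum_{i=1}^4\big(\phi_i\Lambda_i(f_1g_i)+g_i\Lambda_i(f_1\phi_i)\big)\Big)\dd\tau.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
By linearity we may take $f_1,f_2$ real. For a normal velocity $V_\nu$, the domain derivative $u_j'$ is radiating, vanishes on $\p B$, and equals $-V_\nu\p_\nu u_j$ on $\p\Om$ \cite{Kirsch}. The analogous statement holds for $\widetilde v_j$. Write $\int_{\p\Om}v_j\p_\nu u_j$ as the integral of $v_j\p_\nu u_j-u_j\p_\nu v_j$ over a fixed curve around $\Om$, and differentiate. Since $u_j'$ and $\widetilde v_j-v_j$ are both radiating and vanish on $\p B$, the result is
\[
\int_{\p\Om}(\widetilde v_j\p_\nu u_j'-u_j'\p_\nu\widetilde v_j)\dd s=\int_{\p\Om}V_\nu\,\p_\nu u_j\,\p_\nu\widetilde v_j\dd s.
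\]
This proves \eqref{eq:first}. It also shows that at every smooth obstacle
\[
A_\Bv'(p)h=\Re\sum_{j=1}^2\int_{\mathbb{T}}he^{2\rho}(\nabla u_j\cdot\nabla\widetilde v_j)(a+e^{\rho+\rmi\theta})\dd\theta.
\]
Differentiate once more. The variations of $e^{2\rho}$ and of the evaluation point give the term with $b$. The terms $\nabla u_j'\cdot\nabla\widetilde v_j+\nabla u_j\cdot\nabla\widetilde v_j'$ give the rest of \eqref{eq:second}.
\end{proof}

\begin{proposition}\label{prop:test}
There is $C_1$ with the following property. For every $\xi^0$ there exist $\xi^*\in\Xi$, differing from $\xi^0$ only in the modes $|m|>K$, and a subspace $\mathcal{W}\subset\mathcal{V}$ of codimension at most $16$, such that
\[
\max_{|m|\le L^{C_1}}|\p_{\xi_m}A_\Bv(\xi^*)|\ge L^{-C_1}\|\Bv\|_{\xi^0},\quad\forall\Bv\in\mathcal{W}.
\]
\end{proposition}
\begin{proof}
Let $\mathcal{W}$ consist of those $\Bv$ for which $\phi_1$ and $\phi_2$ are orthogonal to $g_1,\dots,g_4$ in $L^2(\mathbb{T})$. These are $16$ real linear conditions. Let $P=2j_0+3$, and let $M\ge K$ be an integer to be chosen last. All exponents implicit in $\prec$ are independent of $M$. We call a quantity negligible if it is $\prec M^{-r}$ for every fixed $r$.

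\emph{The perturbation.} If $\chi$ is tame and $l\ne0$ is a fixed integer, then $h[e^{\rmi lM\tau}\chi]$ has Fourier coefficients $\prec1$ and $W^{1,\infty}$ norm $\prec M$. By integration by parts, its components in the modes $|m|\le K$ and $|m|>M^2$ are negligible in $W^{1,\infty}$. Let
\[
f_1=2\sum_{l=1}^{P+2}\cos(lM\tau),\qquad t=M^{-P-4-2s'},
\]
and let $h_1$ be the component of $h[f_1]$ in the modes $K<|m|\le M^2$. In these modes $w_m\ge cM^{-2s'}$. Hence, once $M$ exceeds a fixed power of $L$, adding $th_1$ to the radial function of $p^0$ gives $p(\xi^*)$ for some $\xi^*\in\Xi$, and $\|p(\xi^*)-p^0\|_{\mathcal{X}}\le L^{-2}$.

Suppose that some $\Bv\in\mathcal{W}$ with $\|\Bv\|_{\xi^0}=1$ satisfies
\begin{equation}\label{eq:contra}
|\p_{\xi_m}A_\Bv(\xi^*)|\le M^{-2P-7-4s'},\quad\forall|m|\le M^2.
\end{equation}
We will deduce $1\prec M^{-1/4}$. This is false when $M$ is a large enough fixed power of $L$, which proves the proposition.

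\emph{Separation of the orders.} Let $h_2=h[e^{-\rmi lM\tau}\chi]$, with $\chi$ tame and $1\le l\le P+2$. Lemma \ref{lem:holo}(ii) and Cauchy's estimates give
\[
A'_\Bv(p(\xi^*))h_2=A'_\Bv(p^0)h_2+tA''_\Bv(p^0)(h_1,h_2)+O(L^Ct^2M^3).
\]
By \eqref{eq:contra}, the left-hand side is $\prec M^{2+2s'}M^{-2P-7-4s'}=tM^{-P-1}$. By \eqref{eq:first}, the first term on the right is negligible. So is $h_1-h[f_1]$, and therefore
\[
A''_\Bv(p^0)(h[f_1],h_2)\prec M^{-P-1}.
\]
Insert Lemma \ref{lem:dtn}, and its conjugate for negative frequencies, into \eqref{eq:second}. Among the terms of the expansions, those not coming from the frequency $lM$ of $f_1$ have negligible integrals. With $R_j=\sum_{i=1}^4(\phi_i\mathcal{P}_jg_i+g_i\mathcal{P}_j\phi_i)$, we obtain
\[
\int_{\mathbb{T}}\chi b\dd\tau-\frac12\sum_{j=-1}^P(lM)^{-j}\int_{\mathbb{T}}\chi R_j\dd\tau\prec M^{-P-1},\quad l=1,\dots,P+2.
\]
Absorb the first integral into the term $j=0$, and invert the fixed Vandermonde matrix $(l^{-j})$. This gives $\int\chi R_j\prec M^{-1}$ for $1\le j\le P$. The function $R_j$ is tame and independent of $M$, so we may take $\chi=\overline{R_j}$. Thus $\|R_j\|_{L^2}\prec M^{-1/2}$. Interpolation with the tame bounds yields
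\begin{equation}\label{eq:Rsmall}
\|R_j\|_{C^r}\prec M^{-1/4}\quad\mbox{for } 1\le j\le P\mbox{ and every fixed }r.
\end{equation}

\emph{Rigidity.} Consider the kernel
\[
\mathcal{K}(\tau,\tau')=\sum_{i=1}^4\big(\phi_i(\tau)g_i(\tau')+g_i(\tau)\phi_i(\tau')\big).
\]
Then $R_j$ is obtained by applying $\mathcal{P}_j$ in $\tau'$ and setting $\tau'=\tau$. Since $V\asymp1$, induction on $j$ shows that $\p_{\tau'}^j\mathcal{K}(\tau,\tau)$ obeys the bound \eqref{eq:Rsmall} for $0\le j\le P-1$. Differentiating along the diagonal, we get the same bound for all mixed derivatives of total order at most $P-1=2j_0+2$. Let $G=(g_i^{(l)})$ and $\Phi=(\phi_i^{(l)})$, with rows $0\le l\le j_0+1$ and four columns. We have shown that
\[
\|G\Phi^\top+\Phi G^\top\|_{C^1}\prec M^{-1/4}.
\]
By Lemma \ref{lem:jets}, $G^+=(G^*G)^{-1}G^*$ is tame. Multiplying on the right by $(G^+)^\top$ gives $\|\Phi-GW\|_{C^1}\prec M^{-1/4}$, where $W=-\Phi^\top(G^+)^\top$ is a $4\times4$ matrix function. For $l\le j_0$, subtract row $l+1$ of $\Phi-GW$ from the derivative of row $l$. The result is row $l$ of $-GW'$. Hence $W'\prec M^{-1/4}$, again by Lemma \ref{lem:jets}.

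The first row now shows that each $\phi_i$ is within $L^CM^{-1/4}$ of a constant linear combination of $g_1,\dots,g_4$. Since $\Bv\in\mathcal{W}$, it follows that $\|\phi_j\|_{L^2}\prec M^{-1/4}$ for $j=1,2$. Finally, Green's formula gives
\[
v_j(x)=\int_{\p\Om_0}G_B(x,x')\p_\nu\widetilde v_j(x')\dd s(x'),\quad x\in\Om_0.
\]
Hence $1=\|\Bv\|_{\xi^0}\prec M^{-1/4}$, as claimed.
\end{proof}

\begin{remark}
The proof uses only the terms of negative order in the Dirichlet-to-Neumann map, whose leading coefficients carry the factor $k^2$. It is thus specific to wave scattering and does not apply to the Laplace equation.
\end{remark}

\subsection{Typical shape parameters}

We use the Carbery--Wright inequality \cite[Theorem 8]{CarberyWright}: for a log-concave probability measure $\mu$ and a nonzero real polynomial $f$ of degree at most $d$,
\begin{equation}\label{eq:CW}
\mu\{|f|\le\lambda^d\|f\|_{L^2(\mu)}\}\le Cd\lambda,\quad\lambda>0.
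\end{equation}
The constant is absolute, so \eqref{eq:CW} extends to uniform limits of such polynomials on $[-1,1]^{\mathbb{N}}$. We combine it with coefficient estimates in the manner of \cite{CohenDeVoreSchwab}.

\begin{lemma}\label{lem:small}
Let $\vartheta,\lambda\in(0,1)$, and let $\beta_m>0$ satisfy $\sum\beta_m^\vartheta\le1/(8e)$ and $\sum\beta_m\le\lambda^2/16$. Let $f$ be holomorphic with $|f|\le1$ on the ball $\{\sum\beta_m|\xi_m|<1\}$, and real on $[-1,1]^{\mathbb{N}}$. If $d\ge1$ is an integer with $\sup_{[-1,1]^{\mathbb{N}}}|f|\ge2\lambda^{(1-\vartheta)d}$, then the uniform measure of $\{|f|\le\lambda^{2d}/4\}$ is at most $Cd\lambda$.
\end{lemma}
\begin{proof}
Let $c_\Bn$ be the coefficients of $f$ in the orthonormal tensor Legendre basis, whose elements are bounded by $2^{|\Bn|}$. Rodrigues' formula and Cauchy's estimate with the radii $\nu_m/(2\beta_m|\Bn|)$ give
\[
|c_\Bn|\le\sup_{[-1,1]^{\mathbb{N}}}\frac{|\p^\Bn f|}{\Bn!}\le(2e)^{|\Bn|}\frac{|\Bn|!}{\Bn!}\beta^\Bn.
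\]
By the multinomial theorem, $\sum_\Bn2^{|\Bn|}|c_\Bn|^\vartheta\le\sum_{j\ge0}(4e\sum\beta_m^\vartheta)^j\le2$. Since $|c_\Bn|\le\|f\|_{L^2}$, we get $\sup|f|\le2\|f\|_{L^2}^{1-\vartheta}$, and so $\|f\|_{L^2}\ge\lambda^d$. The homogeneous part of $f$ of degree $j$ is at most $(\sum\beta_m)^j$ on the cube. Hence the Taylor polynomial $f_d$ of degree $d$ satisfies $|f-f_d|\le\lambda^{2d}/8$ and $\|f_d\|_{L^2}\ge\lambda^d/2$. Apply \eqref{eq:CW} to $f_d$.
\end{proof}

\begin{theorem}\label{thm:rank}
For every $\gamma>0$ there is $C_2$ such that, for large $L$, the following holds for all $\xi$ outside a set of prior measure at most $L^{-\gamma}$. Let $\xi'\in\Xi$ satisfy $\|p(\xi)-p(\xi')\|_\infty\le1/L$, and let $\Bv_1,\dots,\Bv_n$ be an orthonormal basis of $(\mathcal{V},\|\cdot\|_{\xi'})$. Then the matrix
\[
\big(\p_{\xi_m}A_{\Bv_i}(\xi)\big)_{1\le i\le n,\ |m|\le L^{C_2}}
\]
has a minor of order $n-16$ with modulus at least $L^{-C_2n}$.
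\end{theorem}
\begin{proof}
Fix $\vartheta\in(1/(s-1),1)$, and put $\lambda=L^{-\gamma-2}$ and $\beta_m=C_0L(1+|m|)w_m$ for $|m|>K$. Choose $C_0$ so that $\sum\beta_m|\xi_m|<1$ implies $\|p-p^0\|_{\mathcal{X}}\le c/(2L)$, with $c$ from Lemma \ref{lem:holo}. Then choose $\kappa$ so large that $(\beta_m)$ satisfies the hypotheses of Lemma \ref{lem:small}. This choice determines $C_1$ in Proposition \ref{prop:test}.

Condition on $\xi^0$, take a basis orthonormal for $\|\cdot\|_{\xi^0}$, and keep the columns $|m|\le L^{C_1}$. At $\xi^*$ the matrix has $n-16$ singular values of size at least $L^{-C_1}$. It has at most $L^{Cn}$ minors of order $n-16$, so by the Cauchy--Binet formula one of them has modulus at least $L^{-Cn}$. Regard this minor as a function of $(\xi_m)_{|m|>K}$. By Lemma \ref{lem:holo}(ii) and Cauchy's estimate, it is holomorphic and at most $L^{Cn}$ on $\{\sum\beta_m|\xi_m|<1\}$. After normalization, Lemma \ref{lem:small} applies with some $d\le Cn$. Thus the minor is at least $L^{-Cn}$, except with conditional probability $Cn\lambda\le L^{-\gamma}$.

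On this event the product of the $n-16$ largest singular values is at least $L^{-Cn}$. By Lemma \ref{lem:growth}, passing to $\|\cdot\|_{\xi'}$ changes each singular value by a factor at most $L^C$. A second use of the Cauchy--Binet formula completes the proof.
\end{proof}

\section{Sampling the posterior distribution}\label{sec:sampling}

From now on $N$ is large and
\begin{equation}\label{eq:L}
L=\lceil5\log N/\log\log N\rceil.
\end{equation}
For each fixed $C$ we then have $C^L/L!\le N^{-4}$, while $L^{Cn}$ and $(\log N)^{Cn}$ are polynomial in $N$.

\subsection{Reduction to small blocks}

A block is a finite set $S$ of coordinates of $\xi$. Let $\mu_S$ be the uniform probability measure on $[-1,1]^S$, and let
\[
Z_S(Y,\xi)=\int\ell(Y|\xi_S',\xi_{S^c})\dd\mu_S(\xi'_S).
\]
Then $Z_S/Z$ is the density of the posterior marginal of $\xi_{S^c}$ with respect to the prior. The next result shows that it is polynomially bounded for at least one small block.

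\begin{proposition}\label{prop:blocks}
Assume the hypothesis of Theorem \ref{thm:main}, fix $\gamma>0$, and let $\mathcal{S}$ be the family of all sets of $n-16$ modes with $|m|\le L^{C_2}$. Then $|\mathcal{S}|\le N^C$ and
\[
\mathbb{P}\Big(\min_{S\in\mathcal{S}}Z_S(Y,\xi)>N^CZ(Y)\Big)\le L^{-\gamma}+N^{-1}.
\]
\end{proposition}
\begin{proof}
The radial functions are uniformly Lipschitz. Hence $\Xi$ can be partitioned into $e^{CL}$ Borel cells, on each of which $p$ varies by at most $1/L$ in the supremum norm. In each cell fix a point $\xi'$ and an orthonormal basis $(\Bv_i)$ for $\|\cdot\|_{\xi'}$, and put $\mathbf{A}=(A_{\Bv_i})_{i\le n}$. By Lemmas \ref{lem:growth} and \ref{lem:holo}, $\mathbf{A}$ and its first partial derivatives are at most $L^C$ on the cell. For a cell, a set $I$ of $n-16$ rows and $S\in\mathcal{S}$, let $E$ be the part of the cell where $|\det\p_S\mathbf{A}_I|\ge L^{-C_2n}$. There are at most $N^C$ such pieces $E$. By Theorem \ref{thm:rank}, their union has measure at least $1-L^{-\gamma}$.

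Fix a piece, and tile $\mathbb{R}^n$ by cubes $\omega$ of side $\eta=N^{-4}$. At most $(L^C/\eta)^n$ cubes meet the image of the cell under $\mathbf{A}$. If two points of the cell are mapped to the same cube, then their far fields differ by at most $C\sqrt n\eta+C^L/L!\le N^{-3}$, by \eqref{eq:expansion} and \eqref{eq:L}. The upper envelope of the Gaussian densities with variance $\sigma^2$ and means in an interval of length $2N^{-3}$ has integral at most $1+N^{-2}$. Taking products, we obtain functions $\overline\ell_\omega$ such that
\begin{equation}\label{eq:envelope}
\ell(Y|\xi)\le\overline\ell_\omega(Y)\ \mbox{ for $\xi$ in the cell with }\mathbf{A}(\xi)\in\omega,\qquad\int\overline\ell_\omega\dd Y\le2.
\end{equation}

Now fix $\xi_{S^c}$. By Lemma \ref{lem:holo}(i) and $\sum(1+|m|)w_m<\infty$, the map $\xi_S\mapsto\mathbf{A}_I$ is holomorphic and at most $C^L$ on a product of Bernstein ellipses with a fixed parameter greater than $1$. Truncating its Chebyshev series at total degree $D=C\log N$ gives a polynomial map whose $C^1$ error is any prescribed negative power of $N$. We arrange that the error is at most $\eta$, and that the Jacobian determinant of the polynomial map has modulus at least $L^{-C_2n}/2$ on $E$. By B\'ezout's theorem, each point has at most $D^n$ regular preimages. The area formula yields
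\[
\mu_S\{\xi_S:\xi\in E,\ \mathbf{A}(\xi)\in\omega\}\le2L^{C_2n}D^n(3\eta)^{n-16}.
\]
Define $Z_E$ as $Z_S$, with the integrand restricted to $E$. It follows that
\[
Z_E(Y,\xi)\le\overline Z_E(Y):=2L^{C_2n}D^n(3\eta)^{n-16}\sum_\omega\overline\ell_\omega(Y),\qquad\int\overline Z_E\dd Y\le L^{Cn}\eta^{-16}\le N^C.
\]

Since $Y$ has density $Z$, Markov's inequality gives $\mathbb{P}(\overline Z_E>TZ)\le N^C/T$. Moreover, $Z_E/Z_S$ is the conditional probability of $\xi\in E$ given $(Y,\xi_{S^c})$, so $\mathbb{P}(\xi\in E,\,Z_S>TZ_E)\le1/T$. Outside these two events, $Z_S\le T^2Z$ on $E$. Sum over the pieces and take for $T$ a large power of $N$.
\end{proof}

\subsection{Sampling on a block}

A quadrature grid that resolves the likelihood on a block has $N^{\Theta(n)}$ nodes, which is too many. We integrate by an algebraic method instead. Given integers $D_1,\dots,D_d\ge2$, let the weight of a monomial $x^\alpha$ be $\sum_i\alpha_i/D_i$. The following lemma is proved in Appendix \ref{app:integration}.

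\begin{lemma}\label{lem:integration}
Let $g$ be a polynomial whose monomials have weight at most $1$, and whose coefficients are rational with absolute sum at most $H$. Then $\int_{[-1,1]^d}e^g\dd x$ can be computed to relative accuracy $2^{-b}$ in time polynomial in $\prod_iD_i$, $H$, $b$ and the bit length of the coefficients.
\end{lemma}

The log-likelihood need not be analytic, since a far-field pattern may vanish. The next lemma removes this difficulty. A dyadic box in $\Xi$ restricts finitely many coordinates to dyadic intervals.

\begin{lemma}\label{lem:modulus}
There are $\delta_0>0$ and a finite partition of $\Xi$ into dyadic boxes, both independent of $N$, with the following property. For $Y\in[-N,N]^{3Q}$ and each box $\mathcal{B}$, there are at most $N^C$ real functions $\Theta_i$ such that
\[
(2\pi\sigma^2)^{3Q/2}\ell(Y|\xi)\asymp\sum_ie^{\Theta_i(\xi)},\quad\xi\in\mathcal{B}.
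\]
Each $\Theta_i$ extends holomorphically to the $\delta_0$-neighborhood of $p(\mathcal{B})$, with modulus at most $N^C$. It can be evaluated on $\mathcal{B}$ to any fixed negative power of $N$ in polynomial time.
\end{lemma}
\begin{proof}
By \eqref{eq:expansion} and Lemma \ref{lem:holo}(i), $F_j(p)(t)$ is jointly holomorphic for $t\in\mathbb{C}\setminus\{0\}$ and $p$ near $p(\Xi)$. No $F_j(\xi)$ vanishes identically. Otherwise, by Rellich's lemma, the corresponding incident field would vanish on $\p B$. Since $J_m(kr_B)\ne0$ for large $|m|$, that field would be a finite Fourier--Bessel sum, hence entire and decaying at infinity. None of $u_1^{\rm i}$, $u_2^{\rm i}$ and $u_1^{\rm i}+u_2^{\rm i}$ has both properties.

For $\xi'\in\Xi$, choose an annulus $1/r<|t|<r$, with $r\in(2,3)$ rational, on whose boundary no $F_j(\xi')$ vanishes. For $p$ in a small ball about $p(\xi')$, write $F_j=W_jU_j$, where $W_j$ is the monic polynomial whose roots are the zeros of $F_j$ in the annulus. By the argument principle, its degree is constant, and its coefficients and $U_j$ are holomorphic in $p$. Shrink the ball so that they are bounded, $F_j$ is bounded away from zero on the boundary of the annulus, and $|U_j(p)/U_j(\xi')-1|\le1/2$ on $\mathbb{S}^1$. Then $|U_j|$, defined for real $p$, extends holomorphically too. Compactness of $\Xi$ provides the partition and $\delta_0$.

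On a box, collect the real and imaginary parts of the coefficients of $W_1,W_2,W_3$ in a vector $\Bc(\xi)\in\mathbb{R}^{d_0}$. The dimension $d_0$ is independent of $N$. For $\Bc$ in a fixed cube $\mathcal{C}$ containing a neighborhood of its range, let
\[
\mathcal{L}(\xi,\Bc)=\frac1{2\sigma^2}\sum_{j,l}\big(|W_j(\Bc)(\hat x_l)|\,|U_j(\xi)(\hat x_l)|-Y_{jl}\big)^2.
\]
The left-hand side in the lemma is $\exp(-\mathcal{L}(\xi,\Bc(\xi)))$, and $\mathcal{L}$ is $N^5$-Lipschitz in $\Bc$. Let $\Bc_i$ run through $\mathcal{C}\cap N^{-5}\mathbb{Z}^{d_0}$, and put
\[
\Theta_i(\xi)=-\mathcal{L}(\xi,\Bc_i)-x_i^2,\quad\mbox{with }x_i=N^5|\Bc_i-\Bc(\xi)|.
\]
These functions have the required extensions. The ratio of $\sum_ie^{\Theta_i}$ to the left-hand side lies between $\sum_ie^{-x_i-x_i^2}$ and $\sum_ie^{x_i-x_i^2}$. Both sums are bounded above and below in terms of $d_0$.

It remains to evaluate $\Bc(\xi)$ and $U_j$. Compute the Fourier coefficients of $F_j$ of order at most $C\log N$ from the surrogate, by Riemann sums. By their factorial decay, they give $F_j$ and $F_j'$ on the boundary of the annulus, with errors amplified by at most $N^C$. Contour integrals of $t^lF_j'/F_j$ give the power sums of the roots, and hence $W_j$. Cauchy's formula for $F_j/W_j$ gives $U_j$.
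\end{proof}

\begin{proposition}\label{prop:sampler}
Fix $R_0>1$. Let $S$ be a block with $|S|\le C\log N$, and let $R_i\ge R_0$, $i\in S$, satisfy
\begin{equation}\label{eq:radii}
\sum_{i\in S}(R_i-1)\|\p_{\xi_i}p\|_{\mathcal{X}}<\delta_0\quad\mbox{and}\quad\prod_{i\in S}\Big(3+\frac{\log N}{\log R_i}\Big)\le N^C.
\end{equation}
For $Y\in[-N,N]^{3Q}$ and every $\xi_{S^c}$, there is a probability density $q_S(\cdot|\xi_{S^c})$ with respect to $\mu_S$ that can be sampled and evaluated in polynomial time, and satisfies
\begin{equation}\label{eq:qS}
q_S(\xi_S|\xi_{S^c})\ge c\,\ell(Y|\xi)/Z_S(Y,\xi).
\end{equation}
\end{proposition}
\begin{proof}
Fix $\xi_{S^c}$, a box $\mathcal{B}$ and one of the functions $\Theta$ of Lemma \ref{lem:modulus}. Rescale the slice of $\mathcal{B}$ to $[-1,1]^S$. By \eqref{eq:radii}, $\Theta$ is holomorphic on the product of the Bernstein ellipses with parameters $R_i$. Its Chebyshev coefficients are therefore at most $N^C\prod_iR_i^{-\alpha_i}$. Put $D_i=1+\lceil C_3\log N/\log R_i\rceil$. The terms of weight greater than $1$ sum to at most $N^{C-C_3/2}$, while $\prod_i(D_i+1)\le N^{C+C\log C_3}$. In both bounds $C$ is independent of $C_3\ge2$.

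Compute the coefficients of weight at most $1$ by tensor Gauss--Chebyshev quadrature with $D_i+1$ nodes in the variable $i$. This discrete projection reproduces the truncated series, and has norm at most $2^{|S|}\prod_i(D_i+1)$ in the supremum norm. For large $C_3$ and sufficiently accurate evaluations, it gives a rational polynomial $g$ with $|g-\Theta|\le1$. Its monomials have weight at most $1$, and its total degree is $O(\log N)$. The monomial coefficients of the Chebyshev polynomial of degree $j$ have absolute sum at most $3^j$, so those of $g$ have absolute sum at most $N^C$. These properties persist under restriction to a sub-box and rescaling.

Replacing each $\Theta$ by its polynomial gives a function $\widetilde\ell$ on $[-1,1]^S$ that is comparable to a constant multiple of $\ell$. By Lemma \ref{lem:integration}, its integral over any dyadic box can be computed to relative accuracy $N^{-1}$ in polynomial time. Since $\log\ell$ is $N^C$-Lipschitz, $\ell$ varies by a factor at most $2$ on dyadic cubes of some side $N^{-C}$. Reach such a cube by $O(\log^2N)$ successive bisections, choosing each half with a dyadic probability that is within a factor $1+O(N^{-1})$ of its relative $\widetilde\ell$-mass. Then draw uniformly from that cube. The resulting density satisfies \eqref{eq:qS}. Its value at a point is computed exactly from the probabilities along the corresponding path.
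\end{proof}

\subsection{Proof of the main results}

Given a family $\mathcal{S}$ of blocks satisfying \eqref{eq:radii}, the sampler performs the following steps.
\begin{itemize}
\item[(1)] Choose $S\in\mathcal{S}$ uniformly, draw $\xi_{S^c}$ from the prior, and draw $\xi_S$ from $q_S(\cdot|\xi_{S^c})$. The resulting point has the density $q(\xi)=|\mathcal{S}|^{-1}\sum_{S\in\mathcal{S}}q_S(\xi_S|\xi_{S^c})$ with respect to $\mu$.
\item[(2)] Generate $N_1$ independent points in this way. At each of them compute $\ell/q$, up to a common factor, with relative error at most $N^{-\gamma-1}$.
\item[(3)] Return one of these points, with probability proportional to its computed weight.
\end{itemize}
By listing some blocks twice, we may assume that $|\mathcal{S}|$ is a power of $2$. The sampler does not need to know which block is the good one. By Assumption \ref{ass:upper} and Lemma \ref{lem:holo}(i), each evaluation reads only $N^C$ digits of $\xi$. Thus the cost is polynomial whenever $|\mathcal{S}|$ and $N_1$ are.

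Let $\varpi=\ell/(Zq)$, and suppose first that the weights are exact. The law of the output then has the following density with respect to $\pi(\cdot|Y)$:
\[
\mathbb{E}'\frac{N_1}{\varpi(\xi)+\sum_{i=2}^{N_1}\varpi(\xi^{(i)})}\ge\frac{N_1}{\varpi(\xi)+N_1}.
\]
Here $\mathbb{E}'$ averages over the other proposals, and we used Jensen's inequality and $\mathbb{E}'\varpi(\xi^{(i)})=1$. The errors in the weights change the selection probabilities by a factor $1+O(N^{-\gamma-1})$. Hence, for every $T>0$,
\begin{equation}\label{eq:SIR}
\|\widehat\pi(\cdot|Y)-\pi(\cdot|Y)\|_{\rm TV}\le\pi(\varpi>T\,|\,Y)+T/N_1+CN^{-\gamma-1}.
\end{equation}
Moreover, \eqref{eq:qS} gives
\begin{equation}\label{eq:weights}
\varpi(\xi)\le C|\mathcal{S}|\min_{S\in\mathcal{S}}Z_S(Y,\xi)/Z(Y).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the family $\mathcal{S}$ of Proposition \ref{prop:blocks}, with $2\gamma+1$ in place of $\gamma$. By \eqref{eq:L}, condition \eqref{eq:radii} holds with all $R_i$ equal to a fixed $R_0$ close to $1$. The event $Y\notin[-N,N]^{3Q}$ has probability at most $1/N$, and on it we return a prior sample. Take $T$ to be a large power of $N$, and $N_1=NT$. Averaging \eqref{eq:SIR} over $Y$ and using \eqref{eq:weights} and Proposition \ref{prop:blocks}, we bound the expected error by $L^{-2\gamma-1}+C/N\le(\log N)^{-\gamma}$.
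\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Let $w_m\le Ce^{-c_0|m|}$. Let $\mathcal{S}$ consist of the single block containing $\xi_{\rm c}$ and the modes $|m|\le m_0=\lceil C\log N\rceil$. For large $C$, the other modes change $\log\ell$ by at most $1$, so $Z_S\le eZ$ everywhere. Take $R_m=1+ce^{c_0|m|/2}$ with $c$ small, and the radius $1+c$ for the center. Then $\log R_m\ge c'(1+|m|)$, and the product in \eqref{eq:radii} is at most
\[
(Cm_0)^2\prod_{|m|\le m_0}\frac{Cm_0}{1+|m|}\le C^{m_0}\le N^C.
\]
By \eqref{eq:weights}, $\varpi\le C$. The result follows from \eqref{eq:SIR} with $N_1=\lceil N^{\gamma+1}\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
Summing \eqref{eq:envelope} over all cells and cubes gives a function of $Y$ that dominates every $\ell(Y|\xi)$ and has integral at most $N^{Cn}$. By Jensen's inequality, the mutual information satisfies $I(\xi;Y)\le Cn\log N\le C\log^2N$. The coordinates are independent, so $\sum_mI(\xi_m;Y)\le I(\xi;Y)$. Hence some $|m|\le C\log^2N$ has $I(\xi_m;Y)\le1$. Since the Gaussian maximizes entropy for a given variance, $\mathbb{E}\operatorname{Var}(\xi_m|Y)\ge c$, and $r_N\ge cw_m^2\ge(\log N)^{-C}$.

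Let $\widehat p$ be the average of $p$ over $N$ independent runs of the sampler, computed to accuracy $1/N$. Its risk is
\[
r_N+\mathbb{E}\|\widehat p-\mathbb{E}(p|Y)\|^2\le r_N+C\big(N^{-1}+(\log N)^{-\gamma}\big).
\]
It remains to choose $\gamma$ large.
\end{proof}

\section{Conclusion}

In this work we have shown that the posterior distribution of planar phaseless inverse obstacle scattering can be sampled in polynomial time, despite exponential ill-posedness and without information on its modes. Combined with a surrogate of polynomial size, this bounds the cost of the entire Bayesian inversion. The proof reduces the infinitely many shape parameters to blocks of $O(\log N/\log\log N)$ variables, on which the likelihood can be integrated algebraically.

The result is a complexity bound. Its exponents are large and unoptimized, and it makes no claim about the mixing time of random walk methods. Several questions remain. First, for algebraic decay the guarantee is an average over the data, and we do not know whether it holds for every fixed obstacle or with a polynomially small error. Second, in three dimensions there are about $L^2$ visible coefficients, so the counting in \eqref{eq:L} no longer gives a polynomial bound.

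\appendix

\section{Expansion of the Dirichlet-to-Neumann map}\label{app:dtn}

\begin{proof}[Proof of Lemma \ref{lem:dtn}]
Let $\p$ and $\bar\p$ be the complex derivatives in $\zeta$. Then
\[
(\Delta+V)(e^{\rmi m\zeta}a)=e^{\rmi m\zeta}\big(4\rmi m\bar\p a+(\Delta+V)a\big).
\]
Define formal power series $a_j$ in $y$ by
\[
\bar\p a_0=0,\quad a_0|_{y=0}=f,\qquad4\rmi\bar\p a_{j+1}=-(\Delta+V)a_j,\quad a_{j+1}|_{y=0}=0.
\]
Since $\p_y=\rmi\p_\tau-2\rmi\bar\p$, their coefficients are determined recursively. Each is a differential operator with tame coefficients applied to $f$. Truncate the series at degree $P+4$, and let $u=\chi(y)e^{\rmi m\zeta}\sum_{j=0}^{P+1}m^{-j}a_j$, where the cutoff $\chi$ equals $1$ near $0$ and is supported in $[0,y_0)$. Then
\[
(\Delta+V)u\prec e^{-my}(my^{P+2}+m^{-P-1})\prec m^{-P-1}.
\]
The difference between $u$ and the outgoing, or incoming, solution with boundary value $e^{\rmi m\tau}f$ has zero Dirichlet data. By the uniform a priori estimate and $H^2$ regularity in the strip, its normal derivative is $\prec m^{-P-1}$ in $L^2(\mathbb{T})$. This proves the expansions, with $\mathcal{P}_{-1}f=-f$ and $\mathcal{P}_jf=\p_ya_j|_{y=0}$ for $j\ge0$.

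To find the leading coefficients, put $b_j=\bar\p a_j$. Then $b_0=0$ and $b_{j+1}=\rmi\p b_j+\frac{\rmi}{4}Va_j$. Say that a series has order at most $r$ if each of its derivatives of order $l$ at $y=0$ involves at most $l+r$ derivatives of $f$. Thus $a_0$ has order at most $0$. For $j\ge1$, $a_j$ has order one less than $b_j$, because it vanishes at $y=0$. By induction, $b_j$ has order at most $j-1$, and differs from $\frac{\rmi}{4}(\rmi\p)^{j-1}(Va_0)$ by a series of lower order. At $y=0$ we have $\p^la_0=f^{(l)}$, and $\p_ya_j=-2\rmi b_j$ for $j\ge1$. Hence $\mathcal{P}_jf=\frac12\rmi^{j-1}Vf^{(j-1)}$ up to terms of lower order.
\end{proof}

\section{Integration of exponentials of polynomials}\label{app:integration}

\begin{proof}[Proof of Lemma \ref{lem:integration}]
Let $g_0=\sum_ix_i^{D_i}$ and $f=g-g_0$. The monomials of $f$ have weight at most $1$, and $|f|\le H+d$ on the cube. For each face $\Gamma$ of the cube, including the cube itself and its vertices, define
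\[
\mathcal{M}_j^\Gamma(h)=\int_\Gamma hf^je^{g_0}.
\]
The required integral is $\sum_{j\ge0}\mathcal{M}_j^{[-1,1]^d}(1)/j!$. It is at least $2^de^{-H}$, so $O(H+d+b)$ terms suffice.

We tabulate $\mathcal{M}_j^\Gamma(x^\alpha)$ for the monomials of weight at most $d+1$ in the free variables of $\Gamma$. Frozen variables contribute only signs. There are $3^d$ faces and at most $\binom{2d+1}{d}\prod_iD_i$ such monomials. Since $2^d\le\prod_iD_i$, the table has polynomial size. For $j=0$ the entries are products of one-dimensional integrals and constants $e^{\pm1}$, which are computed by power series. For $j\ge1$ there are two cases.

If $\alpha_i\le D_i-2$ for all free $i$, we use $\mathcal{M}_j^\Gamma(x^\alpha)=\mathcal{M}_{j-1}^\Gamma(x^\alpha f)$. The monomials of $x^\alpha f$ have weight at most $d+1$.

Otherwise $\alpha_i\ge D_i-1$ for some free $i$. Write $x^\alpha=x_i^{D_i-1}x^\beta$, and let $\Gamma^\pm=\Gamma\cap\{x_i=\pm1\}$. Integrating $\p_i(x^\beta f^je^{g_0})$ over $\Gamma$ gives
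\[
D_i\mathcal{M}_j^\Gamma(x^\alpha)=\mathcal{M}_j^{\Gamma^+}(x^\beta)-\mathcal{M}_j^{\Gamma^-}(x^\beta)-\mathcal{M}_j^\Gamma(\p_ix^\beta)-j\mathcal{M}_{j-1}^\Gamma(x^\beta\p_if).
\]
No monomial on the right has greater weight than $x^\alpha$.

Order the table by $j$, then by $\dim\Gamma$, then by $|\alpha|$. In both cases the entry is a linear combination of earlier entries, with coefficients of polynomially bounded absolute sum. Each step therefore loses only logarithmically many bits, and a polynomial working precision suffices.
\end{proof}

\end{document}
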